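# NONDEGENERACY AND NARROW RANK RANGES IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint matrices of a semidefinite program with one real symmetric block are held fixed while the cost and right-hand side vary. The ranks of the nondegenerate primal solutions $X$ then fill an interval. Its width $g$ is the largest amount by which a nondegenerate solution can miss strict complementarity. The constraint spaces with $g=0$, for which nondegeneracy determines the rank as it does in linear programming, are classified. Over the complex numbers, and up to exchanging primal and dual, they form three families. With the same conventions a structure theorem is proved for every $g$. If $r$ is the smallest rank, then in suitable coordinates the constraints and at most $2(g+2)$ rows of $X$ determine a square submatrix of $X$ of order at least $r-9(g+2)^3$.

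## 1. Nondegeneracy and Rank

Write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, and put $A\bullet B=\operatorname{tr}AB$ and $t(k)=k(k+1)/2$. We study the semidefinite programs

$$
\begin{array}{lll}
\min\ C\bullet X &\text{s.t.}& A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\\
\max\ b^Ty&\text{s.t.}&\sum_i y_iA_i+Z=C,\quad Z\succeq0,
\end{array}\tag{1}
$$

in which the $A_i$ are fixed and $b,C$ vary. Let $\mathcal L=\operatorname{Span}\{A_i\}$ and $\mathcal N=\mathcal L^\perp$.

**Assumption 1.** The $A_i$ are linearly independent and $0<m<t(n)$.

For vectors $u,w$ put $uw=(uw^T+wu^T)/2$ and $A(u,w)=A\bullet uw$. For subspaces $U,W$ let $UW$ be the span of the products $uw$, and let $S(U)=UU$. The restrictions to $U$ of the quadratic forms in $\mathcal L$ form a space $\mathcal L|_U$. Its annihilator in $S(U)$ is $\mathcal N\cap S(U)$.

Following Alizadeh, Haeberly and Overton [AHO97], call a feasible $(X,y,Z)$ with $XZ=0$ a *nondegenerate solution* if

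$$\mathcal L\cap S(\ker X)=0\qquad\text{and}\qquad\mathcal N\cap S(\ker Z)=0.$$

It is then the only solution. It is *strictly complementary* if the ranks of $X$ and $Z$ add up to $n$.

In linear programming (LP), nondegeneracy fixes the number of positive variables and forces strict complementarity. For (1), it is shown in [AHO97] that strict complementarity can fail, and that $r=\operatorname{rank}X$ is confined to a range:

$$t(r)\le m,\qquad t(n-r)\le t(n)-m.\tag{2}$$

We ask for which constraint matrices the behavior of LP survives, exactly or approximately.

**Definition 1.** With $V$ ranging over the subspaces of $\mathbf R^n$, let

$$r_-=\min\{\dim V:\mathcal L\cap S(V^\perp)=0\},\qquad r_+=\max\{\dim V:\mathcal N\cap S(V)=0\}.$$

The *width* of $\mathcal L$ is $g=r_+-r_-$. If $r_-=r_+=r$, then $\mathcal L$ has *constant rank* $r$. The term refers to the solutions of (1), not to the members of $\mathcal L$.

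Exchanging $\mathcal L$ and $\mathcal N$ replaces $(r_-,r_+)$ by $(n-r_+,n-r_-)$. Every statement below therefore has a *dual*. The first theorem is a direct application of the methods of [AHO97].

**Theorem 1.** *We have $1\le r_-\le r_+\le n-1$. There exist $b,C$ for which (1) has a nondegenerate solution with $\operatorname{rank}X=r$ and $\operatorname{rank}Z=s$ if and only if*

$$r_-\le r\le n-s\le r_+.\tag{3}$$

*Proof.* Necessity follows from the definitions. Each condition in Definition 1 is Zariski open. The first persists when $V$ is enlarged, and the second when $V$ is shrunk. Given (3), take generic subspaces $V_1\subset V_2$ of dimensions $r$ and $n-s$. Choose $X\succeq0$ with range $V_1$ and $Z\succeq0$ with kernel $V_2$, and put $b_i=A_i\bullet X$, $C=Z$. This gives the required solution.

Assumption 1 gives $r_-\ge1$ and $r_+\le n-1$. It remains to show that some nondegenerate solution exists. Apply Sard's theorem to the maps $X\mapsto X+\mathcal N$ and $Z\mapsto Z+\mathcal L$ on each manifold of matrices of fixed rank. For almost all $(b,C)$, all feasible points satisfy the nondegeneracy conditions. The data for which both programs are strictly feasible form a nonempty open set, and they admit a solution with $XZ=0$. □

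Thus the rank of $X$ takes exactly the values $r_-,\dots,r_+$, and the largest value of $n-r-s$ is $g$. In particular, *nondegeneracy implies strict complementarity for all $b$ and $C$ if and only if $\mathcal L$ has constant rank.*

The endpoints have familiar meanings. The number $r_+$ is the largest rank of an extreme point of any of the primal feasible sets. The number $r_-$ is the generic completion rank, that is, the least rank at which the equations can be solved for an open set of right-hand sides. Constant rank says that this least rank already suffices for every program (1) whose minimum is attained.

## 2. Constant Rank and Prescribed Blocks

From now on $\mathcal L$ and $\mathcal N$ are replaced by their complexifications. Subspaces are complex, and orthogonality is bilinear. This does not change $r_\pm$, because real subspaces are Zariski dense among complex ones. The next two theorems are our main results.

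**Theorem 2.** *Let $r+s=n$ with $r,s\ge1$. Then $\mathcal L$ has constant rank $r$ if and only if, possibly after exchanging $(\mathcal L,r)$ with $(\mathcal N,s)$, one of the following holds.*

**(I)** *There are integers $i,j\ge1$ and subspaces $F,U\subset\mathbf C^n$, of dimensions $r-1+i$ and $s-1+j$, such that*
$$\dim\mathcal N|_F<t(i),\qquad\dim\mathcal L|_U<t(j).$$

**(II)** *There is a subspace $F$ of dimension $r$ such that $S(F)\subset\mathcal L$ and $\dim\mathcal Lx\le r$ for all $x\in F^\perp$.*

**(III)** *There are distinct subspaces $F_1,F_2$ of dimension $r$ such that $F_1^\perp F_2^\perp\subset\mathcal N$, and $\mathcal L$ contains a subspace of codimension at most one in $S(F_1)+S(F_2)$.*

*The statement remains true if (I) is restricted to the cases $i=2$, $j=2$, and $i=j=3$.*

**Theorem 3.** *Let $\mathcal L$ have width $g$, and put $p=g+2$. Possibly after exchanging $(\mathcal L,r_-)$ with $(\mathcal N,n-r_+)$, there are subspaces $J,F_1,F_2\subset\mathbf C^n$ such that*

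$$F_1F_2\subset\mathcal L+J\,\mathbf C^n,\qquad\dim J\le2p,\qquad\dim F_1,\ \dim F_2\ge r_--9p^3.\tag{4}$$

The inclusion in (4) says that $b$ and the restriction of $X$ to $J\times\mathbf C^n$ linearly determine the whole block $F_1\times F_2$ of $X$. The error terms depend on neither $n$ nor $m$.

Such a block cannot be much larger than $r_-$. Suppose it has order $f\ge e=\lceil2\sqrt{pn}\rceil$, and let $\dim V=f-e$. The product $(F_1\cap V^\perp)(F_2\cap V^\perp)$ has dimension at least $t(e)>2pn$, so it meets $\mathcal L$ nontrivially. Hence $f\le r_-+2\sqrt{pn}$.

**Example 1.** With $F=U=\mathbf C^n$, condition (I) says that (2) allows only one rank. This happens when $\mathcal L$ or $\mathcal N$ has dimension at most two, and also when $n=4$, $m=5$. The case $m=2$ is the setting of Dines's theorem [Din41] and the S-lemma. In general, (I) applies the count of Barvinok [Bar95] and Pataki [Pat98] to two principal submatrices.

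**Example 2.** Prescribe a principal $r\times r$ block of $X$ and add at most $r$ arbitrary constraints. Then (II) holds. This is the setting of Beck's theorem on quadratic matrix programming [Bec07]. One may instead add any number of quadratic forms in the other $s$ variables, provided their Jacobian has rank at most $r$. Making (II) more explicit would thus require a classification of such systems of forms; see [dB19] for rank two.

**Example 3.** Let $n=2r\ge4$. Prescribe the off-diagonal $r\times r$ block of $X$, as in the semidefinite formulation of the nuclear norm, and add one arbitrary constraint. Then $\mathcal N$ satisfies (III), so every nondegenerate $X$ has rank $r$. By comparison, (2) allows about $(\sqrt2-1)n$ ranks. A variant with complex conjugate $F_1,F_2$ is obtained by taking for $\mathcal L$ the Hermitian forms on $\mathbf C^r=\mathbf R^{2r}$.

Earlier work mostly concerns wide ranges. For generic constraints all ranks in (2) occur; their algebraic degrees are studied in [NRS10] and their probabilities in [AB15]. All of them also occur for Gram spectrahedra of binary forms [Sch18] and for Max-Cut relaxations of unweighted graphs [BN26]. Pataki [Pat26] gives a normal form for individual programs that lack strict complementarity, whereas Theorem 2 concerns all nondegenerate programs with given constraint matrices.

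The case $r=1$ of Theorem 2 says that $m\le2$ or the forms in $\mathcal L$ have a common linear factor. It is elementary, and close to the description by Ramana and Goldman [RG94] of quadratic maps that send lines to convex sets. Bernstein, Blekherman and Sinn [BBS20] prove that, for chordal bipartite patterns, the generic completion rank is the order of the largest specified square submatrix. Theorem 3 reaches an approximate conclusion of this kind with no pattern assumed. We know of no earlier classification for general $r$, or structure theorem for bounded width.

## 3. Certificates and Tangent Spaces

The proofs differentiate certificates of degeneracy at a generic point, in the manner of Griffiths and Harris [GH79]. Put $E=\mathbf C^n$. We regard $\mathcal N$ as a subspace of $S(E)$ and $\mathcal L\subset S(E^*)$ as a space of forms on $E$. For $V\subset E$, let

$$\mathcal A(V)=\mathcal L\cap S(V^\perp)=\{A\in\mathcal L:AV=0\},\qquad\mathcal B(V)=\mathcal N\cap S(V).$$

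The letters $V'$ and $V''$ always denote subspaces of dimensions $r_--1$ and $r_++1$. These dimensions differ by $p=g+2$, and the spaces $\mathcal A(V')$ and $\mathcal B(V'')$ are never zero. Let $k'$ and $k$, respectively, be the largest ranks of their members for generic $V'$ and $V''$.

Near a generic $V$ of any given dimension, the spaces $\mathcal B(V)$ form a vector bundle. So for $B\in\mathcal B(V)$ and $\phi\in\operatorname{End}E$ there is a curve $B_\tau\in\mathcal B((1+\tau\phi)V)$ through $B$. Its derivative lies in $\mathcal N$ and satisfies

$$\dot B\in\phi B+B\phi^T+S(V).\tag{5}$$

For a generic flag $V'\subset V''$, let $d$ be the dimension of the image of $\mathcal B(V'')$ in $S(V''/V')$. Let $d'$ be that of the image of $\mathcal A(V')$ in the dual space. These images are nonzero and orthogonal, so $d+d'\le t(p)$. Two independent forms remain independent on a generic plane. Hence $\dim\mathcal B(V'')\ge2$ implies $d\ge2$, and dually.

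**Lemma 1.** *If $k,k'\ge p$, then $(k-p)(k'-p)\le t(p)-d-d'$.*

*Proof.* Take a generic flag and generic $A\in\mathcal A(V')$, $B\in\mathcal B(V'')$. Both induce nonsingular matrices on $V''/V'$. We can therefore write $V''=V'\oplus P$ and $E=V''\oplus R$ so that

$$B=B_0+B_P\in S(V')\oplus S(P),\qquad A=A_P+A_0\in S(P^*)\oplus S(R^*).$$

Here $B_0$ and $A_0$ have ranks $k-p$ and $k'-p$. For $\phi,\psi\in\operatorname{Hom}(V',R)$, formula (5) and its dual give

$$\dot B=\phi B_0+B_0\phi^T+\beta(\phi)\in\mathcal N,\qquad\dot A=A_0\psi+\psi^TA_0+\alpha(\psi)\in\mathcal L.$$

The terms $\beta(\phi)\in S(V'')$ and $\alpha(\psi)\in S(V'^\perp)$ may be chosen linearly. Denote their $P$-blocks by $\beta_P$ and $\alpha_P$. The equation $\dot A\bullet\dot B=0$ reads

$$2\operatorname{tr}(\psi^TA_0\phi B_0)=-\alpha_P(\psi)\bullet\beta_P(\phi).$$

The bilinear form on the left has rank $(k-p)(k'-p)$. Since $\dot B\perp\mathcal A(V')$, the matrix $\beta_P$ annihilates the image of $\mathcal A(V')$. Likewise $\alpha_P$ annihilates the image of $\mathcal B(V'')$. The pairing between these two annihilators has rank $t(p)-d-d'$. □

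The next construction applies to subspaces $V$ of any fixed codimension $c$ for which $\mathcal B(V)$ is always nonzero. Write $k$ for the largest rank in a generic $\mathcal B(V)$. Let $\Sigma\subset\mathbf P(\mathcal N)$ be the closure of the union of the $\mathbf P(\mathcal B(V))$ over generic $V$. It is irreducible.

A generic $B\in\Sigma$ is a smooth point of rank $k$. Let $I$ be its range, and write $B=e_1^2+\dots+e_k^2$. The $e_i$ can be continued holomorphically along any curve in $\Sigma$ through $B$. The classes $\theta_i=\dot e_i\bmod I$ depend linearly on the tangent vector. They form a subspace

$$T\subset(E/I)^k=\operatorname{Hom}(I,E/I).$$

**Lemma 2.** *For generic $V\supset I$ of codimension $c$, the map $T\to(E/V)^k$ is onto. Moreover, for $A\in\mathcal L$ and $\theta\in T$,*

$$A|_I=0\ \Longrightarrow\ \sum_iA(e_i,\theta_i)=0,\tag{6}$$

$$AI=0\ \Longrightarrow\ \sum_iA(\theta_i,\theta_i)=0.\tag{7}$$

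*Proof.* The curves in (5) lie in $\Sigma$ and have $\dot e_i\equiv\phi e_i\bmod V$, which gives surjectivity. For (6) and (7), differentiate $\sum_iA(e_i(\tau),e_i(\tau))=0$ once and twice. □

## 4. Spaces of Constant Rank

In the lemmas of this section $\mathcal L$ has constant rank $r$, and $s=n-r$. Call $\mathcal L$ *listed* if it satisfies the restricted form of (I), or (II), or (III), or the dual of one of these. We first show that half of each description forces $\mathcal L$ to be listed.

**Lemma 3.** *The space $\mathcal L$ is listed in each of the following cases:*

*(a) $S(F)\subset\mathcal L$ with $\dim F=r$;*

*(b) $UW\subset\mathcal N$ with $\dim U=\dim W=s$;*

*(c) $\dim\mathcal L|_U\le2$ with $\dim U=s+1$.*

*Proof.* (a) If $\mathcal L|_{F^\perp}=0$, then $\mathcal Lx\subset F$ for $x\in F^\perp$, and (II) holds. Otherwise a generic $x\in F^\perp$ lies outside $(\mathcal Lx)^\perp$. For generic $V''\ni x$, the space $F$ maps onto $(V''/\langle x\rangle)^*$. A nonzero member of $\mathcal B(V'')$ therefore has the form $xw$, with $w\in V''\cap(\mathcal Lx)^\perp$. Thus $(\mathcal Lx)^\perp$ meets a generic $V''\ni x$, and so has dimension at least $s$. Semicontinuity in $x$ gives (II).

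(b) If $U=W$, use the dual of (a). Otherwise put $F_1=U^\perp$ and $F_2=W^\perp$. Given $h_1\in F_1\setminus F_2$ and $h_2\in F_2\setminus F_1$, choose $V'$ generic subject to $h_1,h_2\in V'^\perp$. The images of $U$ and $W$ in $E/V'$ are the hyperplanes $\ker h_1$ and $\ker h_2$. A nonzero $A\in\mathcal A(V')$ satisfies $A(U,W)=0$, so it is a combination of $h_1^2$ and $h_2^2$.

By continuity, $h_1^2$ and $h_2^2$ are dependent modulo $\mathcal L$ for all $h_1\in F_1$ and $h_2\in F_2$. Either some $S(F_i)$ lies in $\mathcal L$ and (a) applies, or all these squares span one line modulo $\mathcal L$ and (III) holds.

(c) Put $\Pi=\mathcal L|_U$. If $\Pi$ vanishes on a hyperplane of $U$, use the dual of (a). So assume its members have no common linear factor. Write $E=U\oplus U_1$. For $q\in\Pi$ and $\psi\in\operatorname{Hom}(U_1,U)$, define the form $q^\psi(u+z)=q(u-\psi z)$. Taking for $V'$ the graph of $\psi$, we see that for every $\psi$ some nonzero $q\in\Pi$ has $q^\psi\in\mathcal L$.

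For a nonzero subspace $\Pi'\subset\Pi$, let $R\subset U^*$ be the sum of the ranges of its members. Put $i=\dim R$ and $F=R\oplus U^\perp$, so that $\dim F=r-1+i$. Separating degrees in $\psi$ shows that the $q^\psi$ with $q\in\Pi'$ span

$$\Lambda=\Pi'\oplus U^\perp F.$$

This has codimension $t(i)-\dim\Pi'$ in $S(F)$. So (I) holds with $j=2$ as soon as $\mathcal L\cap\Lambda$ has codimension less than $\dim\Pi'$ in $\Lambda$.

If a single $q\ne0$ serves for every $\psi$, take $\Pi'=\langle q\rangle$. Otherwise $\Pi$ has a basis $q_1,q_2$, and we take $\Pi'=\Pi$. At each $\psi$, the vectors $(q_1^\psi\bullet B,\ q_2^\psi\bullet B)$, $B\in\mathcal N$, lie on a line. Hence they equal $c_B(\psi)\,(a_1(\psi),a_2(\psi))$, where $c_B$ is a polynomial and $a_1,a_2$ are fixed coprime polynomials, not both constant.

Suppose some $c_B$ is nonconstant. The products have degree at most two, so $c_B$ has degree one. Their quadratic parts are then divisible by the linear part of $c_B$, and are not both zero. These parts are $q_\nu\bullet\psi B_1\psi^T$ for $\nu=1,2$, where $B_1$ is the $U_1$-block of $B$. Choose $\zeta$ with $\zeta^TB_1\zeta\ne0$ and substitute $\psi=u\zeta^T$. This exhibits a common linear factor of $q_1(u)$ and $q_2(u)$, a contradiction. Thus all $c_B$ are constant, and $\mathcal L\cap\Lambda$ has codimension at most one. □

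In Lemmas 4–7 we assume that $\dim\mathcal B(V'')=1$ for generic $V''$, and that $k\ge2$. The generic fiber of $V''\mapsto\mathcal B(V'')$ is open in $\{V'':V''\supset I\}$. Hence $\dim\Sigma=k(s-1)$. By Lemma 2, $T$ is isomorphic to the tangent space of $\Sigma$, and $T\to(E/V'')^k$ is bijective.

**Definition 2.** The variety $\Sigma$ is *flat* if, at a generic $B$, we have $T=\operatorname{Hom}(I,U/I)$ for a subspace $U\supset I$. Necessarily $\dim U=s-1+k$.

**Lemma 4.** *If $\Sigma$ is flat, then $U$ is independent of $B$, and $\dim\mathcal L|_U<t(k)$.*

*Proof.* Let $e$ and $\eta$ be local holomorphic sections of $I$ and $U^\perp$. For coordinate vector fields $\partial,\partial'$ we have $\eta(e)=\eta(\partial e)=0$. So $\partial\eta$ vanishes on $I$, and $(\partial\eta)(\partial'e)=-\eta(\partial\partial'e)$ is symmetric in $\partial,\partial'$. In other words,

$$(\partial_\theta\eta)(\theta'e)=(\partial_{\theta'}\eta)(\theta e)\qquad(\theta,\theta'\in T,\ e\in I).$$

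If $\theta$ has rank one, choose $0\ne e\in\ker\theta$ to see that $\partial_\theta\eta\in U^\perp$. Such $\theta$ span $T$, so $U$ is constant. By dimension, $I$ is a generic $k$-dimensional subspace of $U$.

By (6), any $A\in\mathcal L$ with $A|_I=0$ satisfies $A(I,U)=0$. Since $I$ is generic, such an $A$ extends to a curve $A_\tau\in\mathcal L$ vanishing on $I_\tau=(1+\tau\phi)I$, for any $\phi\in\operatorname{End}U$. Differentiating $A_\tau(I_\tau,U)=0$ gives

$$\dot A(e,u)+A(\phi e,u)=0\qquad(e\in I,\ u\in U).$$

Taking $u\in I$ gives $\dot A|_I=0$. Hence $\dot A(I,U)=0$, and so $A|_U=0$. Thus $\mathcal L|_U\to\mathcal L|_I$ is injective. Its image annihilates $B$. □

Suppose now that $\Sigma$ is not flat. Then $k\le r$, since $k=r+1$ forces $T=\operatorname{Hom}(I,E/I)$. Take a generic $V\supset I$ of dimension $r$, and put $Q=E/V$. The image of $T$ in $Q^k$ has codimension $k$. Let $\Theta\subset(Q^*)^k$ be its annihilator. Let $J\subset Q^*$ be the span of all components of members of $\Theta$.

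**Lemma 5.** *Suppose $\Sigma$ is not flat.*

*(a) The components $\theta_i$ of the members of $T$ span $Q$.*

*(b) For generic $x\in\mathbf C^k$, no nonzero member of $\Theta$ has the form $(x_1h,\dots,x_kh)$, and the map $(h_i)\mapsto\sum_ix_ih_i$ has rank at least two on $\Theta$.*

*(c) Every $A\in\mathcal A(V)$ has rank at most two and range contained in $J$. If the rank is two, the range equals $J$.*

*Proof.* Since $\dim T=k(s-1)$ and $\Sigma$ is not flat, the components span a subspace of $E/I$ of dimension at least $s$. This gives (a).

For $z\in Q$, let $\varepsilon_z:\Theta\to\mathbf C^k$ be evaluation at $z$. Fix a generic $y\in Q$. As $T$ maps onto $(Q/\langle y\rangle)^k$, the map $\varepsilon_y$ is bijective. Write $\varepsilon_z=M_z\varepsilon_y$. If every $M_z$ were scalar, we would have $\Theta=\langle h\rangle^k$ for some $h\neq0$, contrary to (a). So some $M_z$ is not scalar, and $\dim J\ge2$. A generic $x$ is neither a right nor a left eigenvector of this $M_z$, which gives (b).

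By (7), the form $A\oplus\dots\oplus A$ on $Q^k$ vanishes on a subspace of codimension $k$. Hence $\operatorname{rank}A\le2$. If the rank is two, the subspace contains the radical $(\ker A)^k$. Then $J$ lies in the range of $A$, and so equals it. If $A=h^2$, the vectors $(h(\theta_i))_i$ form an isotropic, hence proper, subspace of $\mathbf C^k$. So $h\in J$. □

**Lemma 6.** *If $k=k'=3$, then $\Sigma$ is flat.*

*Proof.* First, $\dim\mathcal A(V_1)\ge5$ whenever $\dim V_1=r-2$. By semicontinuity it suffices to treat generic $V_1$. Take a generic $v$, a form $A\in\mathcal A(V_1+\langle v\rangle)$ of rank three, and curves $A_\tau\in\mathcal A(V_1+\langle v+\tau z\rangle)$ through $A$. Then

$$Av=0,\qquad\dot Av=-Az,\qquad\dot A(v,v)=0,\qquad\ddot A(v,v)=2A(z,z).$$

So $A$, three first derivatives and one second derivative are independent.

Suppose $\Sigma$ is not flat. Write $V=I\oplus V_0$, and take $V_1=V_0+\langle\sum_ix_ie_i\rangle$ with $x$ generic. The restrictions to $I$ of members of $\mathcal A(V_1)$ are forms in two variables annihilating $B$. Thus $A|_I=0$ imposes at most two conditions. When it holds, (6) puts $(Ae_i)_i$ in $\Theta$, with $\sum_ix_iAe_i=0$. By Lemma 5(b), $AI=0$ imposes at most one further condition. Hence $\dim\mathcal A(V)\ge2$. By Lemma 5(c), $\dim J=2$ and $\mathcal A(V)\subset S(J)$.

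We finish with Hurwitz's argument against three-square identities. Choose a basis $h_1,h_2$ of $J$ with $h_1(y)=0$, where $y$ is as in Lemma 5. As $\theta$ runs over $T$, the pairs $z=(h_1(\theta_i))_i$, $z'=(h_2(\theta_i))_i$ form a space of dimension three in which $z$ is arbitrary. So $z'=Mz$ for a $3\times3$ matrix $M$.

By (7) there are two independent relations among $z^Tz$, $z^TMz$ and $z^TM^TMz$. All three are therefore multiples of $z^Tz$. After subtracting a multiple of $h_1$ from $h_2$, the matrix $M$ is skew and $M^2$ is scalar. A skew $3\times3$ matrix with axis vector $a$ has square $aa^T-(a^Ta)1$, so $M=0$. This contradicts Lemma 5(a). □

**Lemma 7.** *Suppose that $k=2$, and that the generic spaces $\mathcal A(V')$ contain no matrix of rank one. Then $\mathcal L$ is listed.*

*Proof.* If $\Sigma$ is flat, apply Lemmas 4 and 3(c). Assume it is not. Let $\Omega$ be the irreducible variety of pairs $(B,V)$ with $B\in\Sigma$ generic, $V\supset I$ and $\dim V=r$. Its dimension is $2(s-1)+(r-2)s=rs-2$.

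*Step 1: the two kinds of degeneracy occur together.* Take a generic $(B,V)\in\Omega$ and a generic hyperplane $V'\subset V$. Write $V'=V_0\oplus\langle v\rangle$, where $v=x_1e_1+x_2e_2$. We can move $V_0$ freely. We can move $v$ within $I$ and in the directions $\theta v$, which fill $Q$ by Lemma 5(b). So $(B,V,V')\mapsto V'$ is a submersion, and $V'$ is generic.

Let $0\ne A\in\mathcal A(V')$. The form $A|_I$ has the generic vector $v$ in its kernel and annihilates $B$, so it is zero. By (6), $(Ae_1,Ae_2)\in\Theta$. This pair has the form $(x_2h,-x_1h)$, so it vanishes by Lemma 5(b). Thus $A\in\mathcal A(V)$, and by Lemma 5(c) it has rank two and range $J$. Every pencil in $S(J)$ contains a square, so $\mathcal A(V')=\langle A\rangle$.

The same hypotheses now hold on the dual side, with $\Sigma'$, $T'$ and $\Omega'$ in place of $\Sigma$, $T$ and $\Omega$. We may assume that $\Sigma'$ is not flat either. Consider the map $\Omega\to\Omega'$ given by $(B,V)\mapsto(A,V^\perp)$. It is generically injective, because $\mathcal B(V)\subset\mathcal B(V'')=\langle B\rangle$ for generic $V''\supset V$. The dimensions agree, so it is birational.

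*Step 2: two rulings.* Let $\mathcal G$ be the space of bilinear forms $\Gamma(e,h)=h(\theta e)$ on $I\times J$, for $\theta\in T$. It is the annihilator of $\Theta\subset J^2$, so it has dimension two. Differentiating $h(e)=0$ along $\Omega$ gives $h(\theta e)+(\theta'h)(e)=0$ with $\theta'\in T'$. Hence the dual construction produces the same space $\mathcal G$.

Factor $B=uw$ and $A=h_1h_2$. By (7), every $\Gamma\in\mathcal G$ satisfies

$$\det\begin{bmatrix}\Gamma(u,h_1)&\Gamma(u,h_2)\\ \Gamma(w,h_1)&-\Gamma(w,h_2)\end{bmatrix}=0.$$

A two-dimensional space of singular $2\times2$ matrices has either a common right kernel or a common left kernel. These are disjoint closed conditions, and they are exchanged when $(u,w)$ is exchanged with $(h_1,h_2)$. Passing to the dual if necessary, we may assume that on an open subset of $\Omega$ the space $\mathcal G$ is defined by

$$\Gamma(u,\alpha_1h_1+\alpha_2h_2)=0,\qquad\Gamma(w,\alpha_1h_1-\alpha_2h_2)=0.\tag{8}$$

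Lemma 5(a) gives $\alpha_1\alpha_2\ne0$.

*Step 3: integration.* By (8), neither $Tu$ nor $Tw$ maps onto the generic quotient $Q$. Each therefore has dimension at most $s-1$. Since $\dim T=2(s-1)$, equality holds and $T=Tu\oplus Tw$. As $\alpha_1\alpha_2\ne0$, the form $A$ does not vanish identically on either summand.

Continue $u,w$ holomorphically on $\Sigma$. Let $\partial$ be a vector field with $\partial u\in I$, say $\partial u=c'u+cw$. Then $\partial^2u\equiv c\,\partial w\bmod I$. Keep $A$ fixed and apply $\partial^3$ to the identity $A(u,w)=0$. At the base point, where $AI=0$, this gives

$$3c\,A(\partial w,\partial w)=0.$$

Here $c$ is linear in the tangent vector, and $\partial w\bmod I$ ranges over $Tw$. So $c=0$.

Thus $[u]\in\mathbf P(E)$ has differential of constant rank $s-1$ on an open subset of $\Sigma$, and the same holds for $[w]$. Locally they sweep out manifolds $Y_1,Y_2$ of dimension $s-1$. By dimension, the pairs $([u],[w])$ fill an open subset of $Y_1\times Y_2$. Taking spans gives $UW\subset\mathcal N$ with $\dim U,\dim W\ge s$, and Lemma 3(b) applies. □

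*Proof of Theorem 2:* For sufficiency, let $V'$ and $V''$ be generic of dimensions $r-1$ and $r+1$. It is enough to show that $\mathcal A(V')$ and $\mathcal B(V'')$ are nonzero, since then $r_+\le r\le r_-$.

In case (I), $V''\cap U$ has dimension $j$, and the restriction of $\mathcal L$ to it has dimension less than $t(j)$. So $\mathcal B(V'')\ne0$, and dually $\mathcal A(V')\ne0$.

In case (II), $\mathcal A(V')$ contains $h^2$ for $0\ne h\in F\cap V'^\perp$. Also $\mathcal B(V'')$ contains $xw$ for nonzero $x\in V''\cap F^\perp$ and $w\in V''\cap(\mathcal Lx)^\perp$.

In case (III), $\mathcal B(V'')$ contains $(V''\cap F_1^\perp)(V''\cap F_2^\perp)$. Nonzero vectors $h_i\in F_i\cap V'^\perp$ are independent, and some nonzero combination of $h_1^2$ and $h_2^2$ lies in $\mathcal A(V')$.

Conversely, let $\mathcal L$ have constant rank $r$. Then $p=2$ and $d+d'\le3$.

Suppose first that the generic $\mathcal B(V'')$ contains a matrix of rank one. Then $Y=\{[u]:u^2\in\mathcal N\}$ meets the generic $\mathbf P(V'')$. It does so in at most two points, because three would give $d=3$. So $Y$ has a component of dimension $s-1$ and degree at most two. If this component is linear, the dual of Lemma 3(a) applies. Otherwise it is a quadric hypersurface in some $\mathbf P(U)$ with $\dim U=s+1$. Then $\dim\mathcal L|_U\le1$, and Lemma 3(c) applies. By duality, we may now assume that neither generic space contains a matrix of rank one.

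Since $d+d'\le3$, one of the two generic spaces has dimension one. If either is spanned by a matrix of rank two, Lemma 7 or its dual applies. We may therefore assume that this does not happen, that $\dim\mathcal B(V'')=1$, and that $k\ge3$.

Suppose $k'=2$. Then $\mathcal A(V')$ contains a pencil $\langle q_1,q_2\rangle$ whose nonzero members all have rank two. The ranges of $q_1,q_2$ can be neither equal nor independent, so they are $\langle h,a_1\rangle$ and $\langle h,a_2\rangle$ with $h,a_1,a_2$ independent. Let $\gamma_\nu$ be the coefficient of $a_\nu^2$ in $q_\nu$, and let $\Delta_\nu\ne0$ be the $2\times2$ determinant of $q_\nu$. The $3\times3$ determinant of $\lambda q_1+\mu q_2$ is

$$\lambda\mu(\lambda\gamma_2\Delta_1+\mu\gamma_1\Delta_2).$$

So $\gamma_1=\gamma_2=0$, and $h$ divides both forms. The annihilator of this pencil in $S(V''/V')$ is then spanned by a square. But the generator of $\mathcal B(V'')$ has rank two modulo a generic $V'$, a contradiction.

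Thus $k,k'\ge3$. Lemma 1 gives $k=k'=3$ and $d=d'=1$, so both generic spaces have dimension one. Lemmas 6 and 4 and their duals give (I) with $i=j=3$. □

## 5. Spaces of Small Width

For general width, Lemma 1 still supplies certificates of low rank on one side. We shall use (7) to obtain them on both sides, and then apply a lemma of linear algebra.

Given a linear map $E\to Q$, define the *defect* of a subspace of $E\otimes G$ to be the codimension of its image in $Q\otimes G$. The defect does not increase under a projection of $G$ onto a quotient.

**Lemma 8.** *Fix linear maps $E\to Q$ and $E^*\to Q'$, where $\dim Q=c$, $\dim Q'=c'$, and $\dim E\le c+c'+\delta$ with $\delta\ge0$. Let $1\le k\le l$. Let $T\subset E^k$ and $T'\subset(E^*)^l$ have defects at most $a$, and suppose that*

$$\sum_{i,j}\theta'_j(\theta_i)^2=0\qquad(\theta\in T,\ \theta'\in T').\tag{9}$$

*Then $\mathcal P=\operatorname{Span}\{\sum_i\theta_i^2:\theta\in T\}$ contains a product $UW$ with*

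$$\dim U,\ \dim W\ge c-a-kl-(k-1)(\delta+a).$$

*Proof.* Let $\Gamma(\theta,\theta')$ be the $k\times l$ matrix with entries $\theta'_j(\theta_i)$. Use the standard bilinear form on such matrices. Polarizing (9) gives

$$\langle\Gamma(\sigma,\sigma'),\Gamma(\theta,\theta')\rangle+\langle\Gamma(\sigma,\theta'),\Gamma(\theta,\sigma')\rangle=0.\tag{10}$$

We first find $T_1\subset T$, of codimension at most $kl$, such that $\Gamma(T_1,T')$ spans an isotropic space. Start with $T_1=T$ and $R=0$, and maintain the condition $R\perp\Gamma(T_1,T')$. If $\Gamma(T_1,\theta')\not\subset R$ for some $\theta'$, replace $R$ and $T_1$ simultaneously by

$$R+\Gamma(T_1,\theta')\qquad\text{and}\qquad\{\sigma\in T_1:\Gamma(\sigma,\theta')\in R\}.$$

By (10) the condition is preserved. The dimension lost by $T_1$ equals that gained by $R$. So the process ends, with $\Gamma(T_1,T')\subset R$, after a loss of at most $kl$.

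Now consider triples consisting of a space $G$ of dimension $h$, with $1\le h\le k$, and subspaces $H\subset E\otimes G$ and $K\subset E\otimes G^*$, such that:

1. contraction over $G$ and multiplication map $H\times K$ into $\mathcal P$;
2. $\Gamma(H,T')\subset G\otimes\mathbf C^l$ is orthogonal to $\Gamma(K,T')\subset G^*\otimes\mathbf C^l$;
3. $H$ and $K$ have defects at most $e$.

Here $\Gamma$ denotes contraction over $E$. The triple $(\mathbf C^k,T_1,T_1)$ qualifies, with $e=a+kl$. We show that if $h\ge2$, then $h$ can be lowered by some $j$ with $1\le j<h$, at the price of raising $e$ by $j(\delta+a)$.

One of the two sets in condition 2 spans a space of dimension at most $hl/2$. By symmetry, suppose it is the first. Its annihilator in $\operatorname{Hom}(G,\mathbf C^l)$ has dimension at least $hl/2\ge l-h+2$. The noninjective maps form a closed cone of codimension $l-h+1$. So the annihilator contains a map $\mu$ of rank $j$ with $1\le j<h$.

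The space $\mu H\subset E\otimes\mu G$ is annihilated by the image of $T'$ in $E^*\otimes(\mu G)^*$. That image has dimension at least $jc'-a$, so

$$\dim\mu H\le j(c+\delta)+a.$$

Shrink $H$ so that it injects into $Q\otimes G$ with unchanged image. Put $G_1=\ker\mu$ and $H_1=H\cap(E\otimes G_1)$. Then $H_1$ injects into $Q\otimes G_1$, and

$$\dim H_1\ge(h-j)c-e-j\delta-a.$$

Let $K_1$ be the image of $K$ in $E\otimes G_1^*$. The triple $(G_1,H_1,K_1)$ inherits conditions 1 and 2, and has the asserted defects.

When $h=1$ is reached, take $U=H$ and $W=K$. □

*Proof of Theorem 3:* Since $p^2>t(p)-2$, Lemma 1 shows that $\min(k,k')<2p$. By duality assume $k<2p$. If $k\ge r_-$, then (4) holds with all three subspaces zero. So let $k<r_-$.

Apply Lemma 2 to the subspaces $V''$, of codimension $c=n-r_+-1$. This gives $I$ and $T\subset E_1^k$, where $E_1=E/I$. Regard $\mathcal L_1=\mathcal A(I)$ as a space of forms on $E_1$. Its annihilator $\mathcal N_1$ is the image of $\mathcal N$ in $S(E_1)$. By (7),

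$$\sum_i\theta_i^2\in\mathcal N_1\qquad(\theta\in T).\tag{11}$$

Take a generic flag $I\subset V'\subset V''$. The space $\mathcal A(V')\subset\mathcal L_1$ is nonzero. Since $T$ maps onto $(E/V'')^k$, its image in $(E/V')^k$ has codimension at most $kp$. For $A\in\mathcal A(V')$, the form $A\oplus\dots\oplus A$ vanishes on this image by (7). Hence $\operatorname{rank}A\le2p$.

The subspace $V'^\perp\subset E_1^*$ is generic of codimension $c'=r_--1-k$. Apply the dual of Lemma 2 to $\mathcal L_1$ and these subspaces. We obtain $J\subset E_1^*$, of dimension $l$ with $1\le l\le2p$, and a space $T'\subset(E_2^*)^l$, where $E_2=J^\perp\subset E_1$. The space $T'$ has defect zero for some quotient of $E_2^*$ of dimension $c'$. By the dual of (7),

$$\sum_j\theta_j'^2\in(\mathcal N_1\cap S(E_2))^\perp=\mathcal L_1|_{E_2}\qquad(\theta'\in T').\tag{12}$$

The space $T_2=T\cap E_2^k$ has defect at most $kl\le4p^2$ for the map $E_2\to E/V''$. By (11) and (12), the pair $T_2,T'$ satisfies (9). Also

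$$\dim E_2=n-k-l\le c+c'+p.$$

Apply Lemma 8 with $\delta=p$ and $a=4p^2$, exchanging the two sides if $l<k$. The loss in dimension is at most

$$8p^2+(2p-2)(p+4p^2)\le9p^3-2p.$$

If $k\le l$, lift the resulting subspaces to $E$. By (11) they satisfy $UW\subset\mathcal N+IE$, and their dimensions are at least $n-r_+-9p^3$. This is the dual of (4).

If $l<k$, lift them to $E^*$. By (12) they satisfy $F_1F_2\subset\mathcal L+JE^*$. Since $c'\ge r_--2p$, their dimensions are at least $r_--9p^3$. This is (4). □

Two questions remain open. We do not know whether the cubic error in Theorem 3 can be made linear in $p$. Nor do our theorems cover nondegeneracy for block diagonal programs, where each block has its own rank and LP is a special case.
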